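# Approximate Planning in Compact Quasi-Deterministic POMDPs Is Complete for Arthur–Merlin Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quasi-deterministic POMDP has deterministic transitions and noisy observations. Besse and Chaib-draa argued that, if the sensor reports the true state with probability $\theta>1/2$, approximate planning lies in level $2k-1$ of the polynomial hierarchy, where $k$ is the time needed to identify the state. We determine how far this can be improved for single-agent models that have $n$ state bits, are given by circuits, and have a polynomial effective horizon.

Let $\theta$ be bounded away from $1/2$. Let the error $\varepsilon=(1-\theta)^k$ be at least inverse polynomial, with $k$ above a constant. Suppose that each state is compatible with at most $2^m$ observations, and conversely. For regularly behaved parameters, approximating the normalized value within $\varepsilon$ is complete for Arthur–Merlin games with

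$$\Theta\big(1+k\min\{1,\ m/\log n\}\big)$$

rounds. Hardness holds for every fixed discount factor, even when actions only translate the state and the noise is additive and uniform. If the number of rounds is bounded, the problem lies in $\Pi_2^{\mathrm P}$. Otherwise it lies outside the polynomial hierarchy relative to an oracle.

**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Plan generation; F.1.3 [Computation by Abstract Devices]: Complexity classes

**General Terms:** Theory

**Keywords:** partial observability, determinism, interactive proofs, lower bounds

## 1. INTRODUCTION

In classical planning, a solution is a sequence of actions that can be written down and then checked. Under uncertainty, decisions alternate with chance events and planning becomes a game against nature [17]. This alternation makes finite-horizon partially observable Markov decision processes (POMDPs) PSPACE-complete [18]. Compact descriptions can raise the complexity further [15].

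One remedy is to remove chance from the model. Littman [14] and Bonet [5] studied POMDPs whose transitions and observations are both deterministic. Besse and Chaib-draa [4] restored the sensor noise and called the resulting models QDET-POMDPs. When the sensor is right with probability $\theta>1/2$, a few readings identify the state, and planning is classical from then on. From a horizon of $k$ readings they derived the bound $\Sigma_{2k-1}^{\mathrm P}$. Their horizon decreases with the number $\nu$ of wrong readings over which the error is spread.

Later work relaxed these assumptions. Golowich, Moitra and Rohatgi [12] gave a quasipolynomial algorithm for tabular observable POMDPs, with a quasipolynomial lower bound under the Exponential Time Hypothesis. Dobson, Jog and Shiu [8] extended quasipolynomial planning to decodable sensors, which include those of [4]. Fijalkow et al. [9] showed that reachability values are approximable in a class containing all QDET-POMDPs. These results do not determine how much alternation quasi-deterministic planning requires.

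For explicit tables and constant $k$, the depth-$k$ search tree has polynomial size, so no alternation is needed. The question has content when the state is a vector of $n$ variables and the model is described compactly. We answer it in that setting, with matching upper and lower bounds (Theorem 6). For a fixed $\theta$, the answer has three consequences.

- At every sufficiently small constant error, planning is AM-complete. The level $\Sigma_{2k-1}^{\mathrm P}$ can thus be replaced by $\Pi_2^{\mathrm P}$, for every constant $k$.
- With uniform noise over all states, any error tending to zero takes the problem out of the polynomial hierarchy relative to an oracle.
- At inverse-polynomial error, uniform noise on $m\le\log n$ bits is worth $\Theta(m)$ rounds. Spreading the error, which helps identification, therefore increases the interaction that planning can express.

The main difficulty is that uniform noise cannot disclose a hidden random string piece by piece. We instead pay the agent to report its own sensor errors, and use these errors as the coins of a game. When every bit is noisy, we also authenticate the whole play with a single parity check.

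Several ingredients are borrowed. The payment is Brier's score [6], which Azar and Micali [2] used to keep provers honest. The parity check is in the style of algebraic manipulation detection codes [7]. The upper bound combines the hand-over idea of [4] with standard theorems on interactive proofs. The oracle consequences apply known separations [1, 19] to our completeness theorem.

Section 2 gives examples and Sect. 3 defines the models. Section 4 contains the two constructions, and Sect. 5 derives the complexity results. Section 6 evaluates the bounds, and Sect. 7 discusses their scope.

## 2. EXAMPLES

The following informal examples illustrate the sensors considered and the idea of the proofs.

**Local drift.** A robot on a line reads its own position or an adjacent one, as in the bucket chain of [4]. However long the line is, one reading leaves at most three candidate positions.

**Corrupted register.** A controller flips chosen bits of an $n$-bit register and reads it over a faulty link. Each reading is either correct or a random word. Two consistent readings identify the contents with high probability. We will see that this very simple system, with a suitable reward and prior, is as hard as any in the class.

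**Paying for noise.** Suppose that the register is initially uniform, and that the controller is paid for naming its contents after one reading. Its best action is to repeat the reading. If the reading was wrong, this action carries a random word that the system never contained. Deterministic dynamics can thus receive fresh randomness through the agent.

## 3. MODEL AND VARIANTS

Logarithms are in base 2, and we write $\eta=1-\theta$.

**DEFINITION 1.** *A compact QDET-POMDP on $n$ bits has states and observations in $\mathbb F_2^n$. Its actions are the bit strings of a given length. It is specified by:*

- *a transition circuit $\mathcal T(s,a)$;*
- *a reward circuit $\mathcal R(s,a)$, which outputs a rational in $[0,1]$ as a fraction;*
- *a circuit sampling the initial state;*
- *a sensor, which is either a sampling circuit or the uniform sensor defined below;*
- *a rational discount factor $\gamma\in(0,1)$.*

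*Both $n$ and $\lceil 1/(1-\gamma)\rceil$ are written in unary. In a translation model, $\mathcal T(s,a)=s+d(a)$ for some function $d$.*

At time $t\ge0$, the agent chooses $a_t$ from the readings $z_1,\dots,z_t$. The state becomes $s_{t+1}=\mathcal T(s_t,a_t)$, and the sensor draws $z_{t+1}$ given $s_{t+1}$ and $a_t$. Rewards are not observed.

**DEFINITION 2.** *A sensor is $\theta$-accurate if it always returns the true state with probability at least $\theta$. It is $\nu$-local if, for each action, every state can produce at most $\nu+1$ observations and every observation can come from at most $\nu+1$ states.*

*The uniform sensor on $m$ bits returns $s+\xi$. The noise $\xi$ is zero with probability $\theta$. Otherwise it is uniform among the $\nu=2^m-1$ nonzero vectors supported on the first $m$ coordinates.*

For $\theta>1/2$, accuracy is the enough-observability of [4], with each observation named after the state that it indicates. The uniform sensor is $\nu$-local and follows the maximum-entropy assumption of [4]. Translations are permutations, as assumed in the convergence proof given there. Every sensor is $(2^n-1)$-local.

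### Optimality Criterion and Games

We use the normalized optimal value

$$V^*=\max_\pi\ (1-\gamma)\,\mathrm E\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t).$$

Deterministic policies suffice. Fix a constant $\theta_0>1/2$ throughout.

**DEFINITION 3.** *Let the rational $\theta(n)\in[\theta_0,1)$ and the integers $k(n)\ge1$ and $1\le m(n)\le n$ be computable in time polynomial in $n$. Put $\varepsilon=\eta^k$, and assume that $1/\varepsilon$ is polynomially bounded.*

*An instance of the promise problem $\mathrm{PLAN}(\theta,k,m)$ is a rational $C$ and a compact QDET-POMDP on $n\ge2$ bits with a $\theta$-accurate, $(2^m-1)$-local sensor. The task is to distinguish $V^*\ge C$ from $V^*\le C-\varepsilon$.*

Up to a constant factor, $k$ is the number of readings needed for a correct majority with probability $1-\varepsilon$. It therefore plays the role of the horizon in [4].

An *Arthur–Merlin game* with $r$ rounds is given by a circuit $\Phi$ and by message lengths. In round $j$, Arthur announces a uniformly random string $\alpha_j$, called his *coin*, and Merlin replies with a string $\mu_j$. The value $\omega$ is the largest probability with which Merlin can achieve $\Phi(\alpha_1,\mu_1,\dots,\alpha_r,\mu_r)=1$.

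## 4. THEORETICAL ANALYSIS

In this section we embed games in translation models with the uniform sensor. Fix a rational $\gamma\in(0,1)$, and let $\theta\in[\theta_0,1)$ be rational. The letter $c$ denotes a sufficiently large constant depending only on $\theta_0$ and $\gamma$. All running times are also polynomial in the length of $\theta$.

We use rewards in an interval depending only on $\gamma$, and write $W$ for their expected discounted sum. An affine rescaling gives a model as in Definition 1 and multiplies value differences by a constant.

The agent knows its displacement $D_t=\sum_{i<t}d(a_i)$. It can therefore compute $z_t+D_t=s_0+\xi_t$. We call the first $m$ bits of this vector the *vote* $v_t$. The law of the votes does not depend on the policy.

Let $\sigma$ be the first $m$ bits of $s_0$. In both constructions, $\sigma$ is uniform on a set $B$ of size $M$ and independent of the other bits. Put $\lambda=\theta\nu/\eta$. For a list $\Lambda$ in which $x\in B$ occurs $N_\Lambda(x)$ times, define

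$$b_\Lambda(x)=\frac{\lambda^{N_\Lambda(x)}}{\sum_{y\in B}\lambda^{N_\Lambda(y)}},$$

with $b_\Lambda=0$ outside $B$. The *profile* of $\Lambda$ is the multiset of its nonzero counts on $B$. The *score* of a distribution $b$ at $x$ is $Q(b,x)=2b(x)-\|b\|^2\in[-1,1]$, where the norm is Euclidean.

**LEMMA 1.** *Let $b_t=b_{(v_1,\dots,v_t)}$.*

1. *The posterior of $\sigma$ at time $t$ is $b_t$. Vote sequences of equal length and profile are equally likely.*
2. *For any distribution $b$ on $\mathbb F_2^m$ chosen from the history,*
$$\mathrm E[Q(b,\sigma)\mid\text{history}]=\|b_t\|^2-\|b_t-b\|^2.\tag{1}$$
3. *The profile is a Markov chain. Its laws up to time $H$, and the numbers $\mathrm E\|b_t\|^2$ for $t\le H$, can be computed exactly in time polynomial in $m$ and $2^H$.*

PROOF. Given $\sigma=x$, a sequence $\Lambda$ of $t$ votes has probability $(\eta/\nu)^t\lambda^{N_\Lambda(x)}$. This proves the first claim. The second follows by expanding the square.

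Given the history, the next vote equals $x\in B$ with probability $\eta/\nu+(\theta-\eta/\nu)b_t(x)$. This depends only on the count of $x$ and on the profile. The profile also determines $\|b_t\|^2$. Profiles up to time $H$ are partitions of integers at most $H$, and there are at most $2^H$ of them. □

### 4.1 Models with noiseless bits

We first suppose that there is room outside the noisy bits to record a play.

**THEOREM 2.** *Consider an $r$-round game of value $\omega$. Suppose that the first coin and all replies have $\ell$ bits, and that the other coins have $h\ge1$ bits. Put*

$$K=\lceil4r+4(r-1)h/m\rceil,$$

*and let $n\ge(K+2)(m+\ell+1)$. In time polynomial in $n$, $|\Phi|$ and $2^K$, one can construct a translation model on $n$ bits with the uniform sensor on $m$ bits, and rationals $V_0$ and $G\ge\eta^{cK}$, such that*

$$V^*=V_0+G\omega.$$

PROOF. Take $B=\mathbb F_2^m$, so that $M=2^m$.

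*Extracting coins.* Divide the times $1,\dots,K$ into phases of $M$ steps, the last possibly incomplete. Suppose that $j$ steps of the current phase precede time $t$, and put $w_t=\lfloor\log(M-j)\rfloor$. A vote at time $t$ is *eligible* if it is among the lexicographically first $2^{w_t}$ elements without a vote in this phase. Its rank among them is a string of $w_t$ bits.

Call a sequence *regular* if all its votes are eligible. Taking ranks is a bijection between regular sequences and bit strings of length $\sum_t w_t$, and it respects prefixes.

All regular sequences of length $K$ have the same profile. By Lemma 1, the rank bits are therefore independent and uniform, conditional on regularity. Moreover, $2^{w_t}\ge(M-j)/2$, and $M(M-1)\cdots(M-i+1)\ge(M/e)^i$ for $i\le M$. Hence there are at least $(M/6)^K$ regular sequences. Each has probability at least $(\eta/M)^K$, so

$$P:=\Pr[(v_1,\dots,v_K)\text{ is regular}]\ge(\eta/6)^K.$$

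In the first half of a phase, $w_t\ge m/2$. The $K$ steps thus supply at least $Km/4\ge m+(r-1)(m+h)$ bits.

Set $t_1=1$. For $i\ge2$, let $t_i$ be the first time at which the steps after $t_{i-1}$ have supplied at least $h$ bits. Each such group supplies fewer than $m+h$ bits, so $t_r\le K$. The first $h$ bits of group $i$ define the coin $\alpha_i$.

*The model.* A state is $(\sigma,\alpha_1,q)$. Initially, $\sigma$ and $\alpha_1$ are independent and uniform, and the register $q$ is zero. An action is $(\hat v,\mu,d)$, where $\hat v$ is a reported vote, $\mu$ is a reply, and $d$ is added to $q$.

The register encodes a list of at most $K+1$ pairs $(\hat v,\mu)$, with zero encoding the empty list. An action is *legal* if it appends its own pair to the list, or leaves a full list unchanged. Under legal play, the state and action thus determine the time and all reports up to time $K$. The pair played at time 0 is ignored.

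Put $\kappa=1/(2\theta-1)$ and $\delta=(\kappa+K)^{-2}$. The rewards are as follows.

- A legal action at time $1\le t\le K$ earns $Q(\hat b_t,\sigma)$, where $\hat b_t=b_{(\hat v_1,\dots,\hat v_t)}$. At other times it earns zero.
- At time $K$, a legal action also earns a bonus $\delta$ if the reports are regular and $\Phi$ accepts. The coins are $\alpha_1$ and those extracted from the reports. The replies are those played at $t_1,\dots,t_r$.
- Any other action earns $-3/(1-\gamma)$.

Legal rewards lie in $[-1,2]$, and the agent knows $q$. A first illegal action is therefore worse than any legal continuation, so we consider only legal policies. By (1), they satisfy

$$W=\sum_{t=1}^K\gamma^t\mathrm E\|b_t\|^2-\sum_{t=1}^K\gamma^t\mathrm E\|b_t-\hat b_t\|^2+\delta\gamma^K\Pr[\text{bonus}].\tag{2}$$

*Lying does not pay.* Let $E$ be the event that there is a first false report $\hat v_t\ne v_t$ and that $(\hat v_1,\dots,\hat v_t)$ is regular. Before this step, up to a common factor, $j$ elements have posterior weight $\lambda$. All the others, including $\hat v_t$, have weight 1.

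Put $Z=M+(\lambda-1)(j+1)$. Then $\hat b_t(\hat v_t)=\lambda/Z$, whereas $b_t(\hat v_t)\le1/Z$. Since $\lambda-1=(\theta M-1)/\eta\ge M/\kappa$ and $j+1\le K$,

$$\|b_t-\hat b_t\|^2\ge\Big(\frac{\lambda-1}{Z}\Big)^2\ge\delta.$$

The subtracted sum in (2) is thus at least $\delta\gamma^K\Pr[E]$. This cancels any bonus earned on $E$.

Outside $E$, the bonus requires truthful reports of a regular sequence. Conditional on regularity, the coins are independent and uniform, and the history at time $t_i$ is independent of the later coins. A bonus outside $E$ therefore has probability at most $P\omega$.

Truthful reporting with optimal replies attains $P\omega$, since $\alpha_1$ is read without noise at time 1. Hence

$$\max W=\sum_{t=1}^K\gamma^t\mathrm E\|b_t\|^2+\delta\gamma^KP\,\omega.$$

The sum and $P$ are computable by Lemma 1. As $\eta<1/2$, the coefficient of $\omega$ is at least $\eta^{cK}$ after rescaling. □

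### 4.2 Fully noisy models

When every bit is noisy, the preceding method fails. A random word almost never contains the current play, so the agent would recognize wrong readings and ignore them. We need a prior under which a constant fraction of all words look plausible, but which still commits the agent to its past moves.

**THEOREM 3.** *Consider an $r$-round game of value $\omega$ whose coins and replies have $\ell$ bits. Suppose that $n\ge m\ge4r\ell+3$ and $2^m\ge\eta^{-cr}$. In time polynomial in $n$, $|\Phi|$ and $\eta^{-r}$, one can construct a translation model on $n$ bits with the uniform sensor on $m$ bits, and rationals $V_0$ and $G\ge\eta^{cr}$, such that*

$$|V^*-V_0-G\omega|\le G/12.$$

PROOF. The last $n-m$ bits stay zero, and we omit them. Put $L=2r\ell+1$. Let $x(s)$ and $y(s)$ be the first two blocks of $L$ bits of $s$. The initial state is uniform on

$$B=\{s:\ \text{the last bit of }s\text{ equals }\langle x(s),y(s)\rangle\}.$$

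Thus $M=2^{m-1}$ and $M\le\lambda\le2M/\eta$. For every nonzero $\Delta$ supported on the first block,

$$\sigma+\Delta\notin B\quad\text{for exactly half of the }\sigma\in B.\tag{3}$$

The *coin of* an element of $B$ is its first $\ell$ bits. Encode each play $\tau$ of at most $r$ complete rounds injectively as a vector $[\tau]$ supported on the first block. The empty play has code zero.

Let $H=\lceil c_1r\log(1/\eta)\rceil\ge r$, where the constant $c_1$ is chosen at the end. For $c$ large, the hypothesis on $m$ gives $M\ge2(H+1)$. Put

$$\varphi=\frac{\eta}{4(H+1)^2},\qquad\delta=(1-\gamma)\varphi.$$

*The model.* An action contains a claimed play $\tau$, a list $\Lambda$ of at most $H$ elements of $B$, and a move. In state $s$, it earns the score $Q(b_\Lambda,s+[\tau])$. There are three moves.

- **Wait.** Nothing else happens.
- **Guess $g$.** The state is unchanged. The agent gets a bonus $\delta$, and pays a fine of 1 if $s\ne g$.
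- **Extend $\tau$ by one round to $\tau'$.** Here $\Lambda$ must consist of distinct elements whose coins are, in order, those of $\tau'$. The state is translated by $[\tau]+[\tau']$. The agent pays a fine of 1 if $s+[\tau]\notin B$. It gets a bonus $\delta$ if $\tau'$ has $r$ rounds and $\Phi(\tau')=1$.

Malformed actions are read as waiting with empty $\tau$ and $\Lambda$. All rewards lie in $[-2,2]$.

Put $\hat b_t(x)=b_\Lambda(x+D_t+[\tau])$, and define the nonnegative quantity

$$\mathrm{loss}_t=\|b_t-\hat b_t\|^2+\Pr[\text{fine at }t\mid\text{history}].$$

By (1), the expected discounted reward through time $H$ is

$$W_H=\sum_{t\le H}\gamma^t\mathrm E\|b_t\|^2+\mathrm E\sum_{t\le H}\gamma^t(\mathrm{bonus}_t-\mathrm{loss}_t).\tag{4}$$

Let $t_j$ be the time of the $j$-th vote that lies in $B$. Let $\zeta$ be the first time at which an element of $B$ has two votes, and let $F=\{t_r\le H,\ t_r<\zeta\}$. Define

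$$W_0=\sum_{t\le H}\gamma^t\big(\mathrm E\|b_t\|^2+\delta\Pr[\zeta\le t]\big),\qquad\psi=\mathrm E[\gamma^{t_r}\mathbf 1_F].$$

Both are computable from the profile chain, and neither depends on $\Phi$. We will show that

$$|\max W_H-W_0-\delta\psi\omega|\le2(H+1)^3/M.\tag{5}$$

*Faults are expensive.* Consider a time $t\le H$ with $t<\zeta$. Let $U_t$ be the set of elements of $B$ that have a vote. Call the action a *fault* if it is one of the following:

1. a guess;
2. an extension with $[\tau]\ne D_t$;
3. an extension with $[\tau]=D_t$ whose list does not enumerate $U_t$.

Each element of $B$ has posterior probability at least $1/(M+\lambda H)$. A fault of the first kind is fined for at least $M/2$ values of $\sigma$. The same holds for the second kind by (3), since $D_t$ is always supported on the first block. In both cases,

$$\mathrm{loss}_t\ge\frac{M}{2(M+\lambda H)}\ge\varphi.$$

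For the third kind, take an element that belongs to exactly one of $\Lambda$ and $U_t$. One of $b_t,\hat b_t$ gives it mass at least $\lambda/(M+\lambda H)\ge1/(H+1)$. The other gives it mass at most $1/M\le1/(2(H+1))$. Again, $\mathrm{loss}_t\ge\varphi$.

*Upper bound in (5).* Each step from $\zeta$ onward earns a bonus of at most $\delta$, which $W_0$ already includes. If a first fault occurs at time $t$, its discounted loss is at least $\gamma^t\varphi=\sum_{i\ge t}\gamma^i\delta$. This cancels all bonuses from $t$ onward. It remains to count the bonuses earned before both $\zeta$ and the first fault.

During this period, $D_t$ encodes a play that changes only by extension. The $j$-th extension requires $|U_t|=j$, so it occurs in $[t_j,t_{j+1})$. Its multiset of coins is that of $U_t$. By induction on $j$, its new coin is the coin of $v_{t_j}$. Consequently, at most one bonus is earned in this period. It requires $F$ and an accepting play, and comes no earlier than $t_r$.

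Condition on $F$, on $t_1,\dots,t_r$, and on the votes outside $B$ before $t_r$. By Lemma 1, $(v_{t_1},\dots,v_{t_r})$ is uniform among tuples of distinct elements of $B$. This law is within total variation $r^2/M$ of independent uniform sampling.

Under this conditioning, the $j$-th reply, for $j<r$, is a function of $v_{t_1},\dots,v_{t_j}$. Complete missing replies arbitrarily, and replace the last reply by a best one. With independent samples, the information available for each reply is independent of the later coins, so the acceptance probability is at most $\omega$. With distinct samples it is at most $\omega+r^2/M$. Thus

$$W_H\le W_0+\delta\psi(\omega+r^2/M).$$

*Lower bound in (5).* Let the agent always claim the play encoded by $D_t$ and list all its votes in $B$. Before $\zeta$, it extends at $t_1,\dots,t_r$ with optimal replies, and otherwise waits. From $\zeta$ onward, it guesses $v_\zeta+D_t$.

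This policy has $\hat b_t=b_t$, and its extensions are never fined. Its guesses up to time $H$ are wrong only if two of the first $H$ noise vectors are equal and nonzero. That event has probability at most $H^2/M$. Under the conditioning above, its play is accepted with probability at least $\omega-r^2/M$. Substituting in (4) proves (5).

*Choice of constants.* Since $M\ge2r$, each of the first $r$ votes is a new element of $B$ with conditional probability at least $\eta/4$. Hence

$$\delta\psi\ge\frac{(1-\gamma)\,\eta}{4(H+1)^2}\Big(\frac{\gamma\eta}{4}\Big)^r.$$

Rewards after time $H$ contribute at most $2\gamma^H/(1-\gamma)$ in absolute value. As $(H+1)^2\gamma^H=O(\gamma^{H/2})$, a large enough $c_1=c_1(\gamma)$ makes this at most $\delta\psi/24$.

With $c_1$ fixed, both $H$ and $1/(\delta\psi)$ are at most $\eta^{-O(r)}$. For $c$ large, the hypothesis $2^m\ge\eta^{-cr}$ then makes the error in (5) at most $\delta\psi/24$. Rescaling $W_0$ and $\delta\psi$ gives $V_0$ and $G\ge\eta^{cr}$. The running time follows from Lemma 1 and $2^H=\eta^{-O(r)}$. □

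## 5. COMPLEXITY ANALYSIS

A promise problem is in $\mathrm{AM}[r]$ if a polynomial-time algorithm maps its instances of length $N$ to games with $r(N)$ rounds, whose value is at least $2/3$ on positive instances and at most $1/3$ on negative ones. We write $\mathrm{AM}=\mathrm{AM}[1]$. A promise problem lies in a class of languages if some language in the class separates its positive and negative instances.

We use the following published facts, for polynomially bounded, polynomial-time computable $r\ge1$.

- **(F1)** A problem with an $O(r)$-round interactive proof, even with private coins, is in $\mathrm{AM}[r]$ [11, 3].
- **(F2)** $\mathrm{AM}\subseteq\Pi_2^{\mathrm P}$ [3].
- **(F3)** Relative to some oracle, a language in $\mathrm{AM}$ is outside $\Sigma_2^{\mathrm P}$ [19].
- **(F4)** If $r\to\infty$, then relative to some oracle, a language in $\mathrm{AM}[r]$ is outside the polynomial hierarchy [1].

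Facts (F1) and (F2) hold relative to every oracle.

Let $\theta,k,m$ be as in Definition 3, and put $\rho(n)=\min\{1,m(n)/\log n\}$. Our regularity assumption is that there is a nondecreasing, polynomial-time computable, positive integer function $r$ with

$$r(n)=\Theta\big(1+k(n)\rho(n)\big).\tag{6}$$

### 5.1 Upper bound

**PROPOSITION 4.** *$\mathrm{PLAN}(\theta,k,m)$ is in $\mathrm{AM}[r]$.*

PROOF. Under any policy, the number of correct readings among the first $k'$ dominates a binomial variable with parameters $k'$ and $\theta$. It is therefore at most $k'/2$ with probability at most $(4\theta\eta)^{k'/2}$. On $[\theta_0,1)$ we have $4\theta\eta\le\eta^a$ for some constant $a>0$. Thus some $k'=O(k)$ makes this probability at most $\varepsilon/8$.

Put $H=k'+\lceil\ln(8/\varepsilon)/(1-\gamma)\rceil$. The verifier privately simulates the model. For $k'$ steps, it receives an action from the prover and returns the next reading. The prover then sends all remaining actions up to time $H-1$ in one message. The verifier accepts with probability $(1-\gamma)\sum_{t<H}\gamma^t\mathcal R(s_t,a_t)$.

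Every prover defines a policy, so the best acceptance probability $p$ is at most $V^*$. Conversely, let the prover follow an optimal policy for $k'$ steps. It applies to each reading the actions taken since that reading, and takes the majority of the resulting states. It then sends a best action sequence from that state.

If most readings were correct, this majority is $s_{k'}$, and no continuation earns more before time $H$. Truncation costs at most $\varepsilon/8$. Hence $p\ge V^*-\varepsilon/4$. This protocol has $O(k)$ rounds.

If $m\le\log n$, fewer rounds suffice. After $z_1$, at most $2^m$ states are possible, and determinism prevents this number from growing. Each later reading thus has at most $4^m$ possible values given the history. The prover can tabulate its policy for the next $\lceil(\log n)/m\rceil$ steps in $O(n^4\log n)$ entries. The verifier runs the table, using a default action for missing entries, and returns the readings together. This leaves $p$ unchanged and uses $O(1+km/\log n)$ rounds.

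Implementing the random choices with fair bits changes $p$ by at most $\varepsilon/8$, leaving a gap of $\varepsilon/2$. Run $O(\varepsilon^{-2})$ independent copies in parallel, and compare the accepting fraction with the middle of the gap. Any $j$ specified copies all accept with probability at most $p^j$ [10, Appendix C.1]. Expanding the moment generating function therefore gives the usual Chernoff upper bound, which proves soundness. Playing the copies independently proves completeness. Fact (F1) concludes the proof. □

### 5.2 Matching lower bound

A sensor on few bits supplies only short coins. The next lemma shows that they suffice. It is a standard sampling argument, in the manner of [16, 13], and is proved in Appendix A.

**LEMMA 5.** *An $r$-round game with $\ell$-bit messages can be converted in polynomial time into an $r$-round game whose coins after the first have $O(\log(2r\ell))$ bits. The value changes by at most $1/12$.*

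**THEOREM 6.** *For every rational $\gamma\in(0,1)$ there is a constant $k_0=k_0(\theta_0,\gamma)$ with the following property. If $\theta,k,m$ are as in Definition 3, $k\ge k_0$, and $r$ is as in (6), then $\mathrm{PLAN}(\theta,k,m)$ is $\mathrm{AM}[r]$-complete under polynomial-time many-one reductions. Hardness holds for translation models with discount factor $\gamma$ and the uniform sensor on $m$ bits.*

PROOF. Membership is Proposition 4. For hardness, take $c$ from Theorems 2 and 3, and put $k_0=10c+6$ and $\beta=1/(16c)$. Choose $c_2$ with $r\le c_2(1+k\rho)$, and an integer $J\ge2c_2/\beta$.

Consider a problem in $\mathrm{AM}[r]$ and an instance of length $N$. By (F1), we may use a game with $r'=\lceil r(N)/J\rceil$ rounds. For every $n\ge\max\{N,2\}$,

$$r'-1\le\beta\,k(n)\rho(n).\tag{7}$$

This is trivial if $r(N)\le J$. Otherwise $r(N)>2c_2$, and monotonicity gives $c_2k(n)\rho(n)\ge r(N)/2$. Then (7) follows from $r'-1\le r(N)/J$.

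Choose $n$ as a sufficiently large fixed polynomial in $N$. We can then assume that all messages of the game, and of its version from Lemma 5, have at most $n^{1/4}$ bits. We can also assume that the short coins have $h\le\log n$ bits. Note that $k(n)=O(\log n)$, because $\eta^{-k}$ is polynomially bounded.

*Case $m\le\sqrt n$.* Apply Lemma 5, pad the replies to the length of the first coin, and apply Theorem 2. By (7),

$$K\le5+4(r'-1)(1+h/m)\le5+8(r'-1)/\rho\le5+8\beta k.$$

The construction therefore fits in $n$ bits and takes polynomial time. Also $cK+3\le k$, so $G/6\ge\eta^{cK+3}\ge\varepsilon$.

*Case $m>\sqrt n$.* Here $r'\le1+\beta k$, so $cr'+3\le k$. For large $n$, we have $m\ge4r'\ell+3$ and $2^m\ge1/\varepsilon\ge\eta^{-cr'}$. Theorem 3 thus applies and takes polynomial time. Again $G/6\ge\varepsilon$.

In both cases, positive instances have $V^*\ge V_0+7G/12$, and negative instances have $V^*\le V_0+5G/12$. Take $C=V_0+7G/12$. □

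We may also allow oracle gates in the circuits. In our hard instances only the reward circuit needs them, to evaluate $\Phi$. The oracle is then a table of rewards that the planner consults entry by entry.

**COROLLARY 7.** *Under the assumptions of Theorem 6:*

1. *If $r$ is bounded, $\mathrm{PLAN}(\theta,k,m)$ is AM-complete. It lies in $\Pi_2^{\mathrm P}$ relative to every oracle, and outside $\Sigma_2^{\mathrm P}$ relative to some oracle.*
2. *If $r$ is unbounded, it lies outside the polynomial hierarchy relative to some oracle.*

PROOF. The verifier of Proposition 4 only evaluates the given circuits. The reductions only copy $\Phi$ into the reward circuit, and their thresholds do not depend on its values. Theorem 6 therefore holds relative to every oracle. The levels of the hierarchy are closed under these reductions, so the claims follow from (F1)–(F4). □

## 6. NUMERICAL ILLUSTRATION

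Table 1 evaluates Theorem 6 for a fixed $\theta$. Each entry is a class for which the problem is complete.

| Horizon $k$ | Error $\varepsilon$ | $\nu=1$ | $\nu=\Theta(\log n)$ | $\nu=2^n-1$ |
|---|---|---|---|---|
| constant $\ge k_0$ | constant | AM | AM | AM |
| $\Theta(\log\log n)$ | $(\log n)^{-\Theta(1)}$ | AM | AM | $\mathrm{AM}[\log\log n]$ |
| $\Theta(\log n)$ | $n^{-\Theta(1)}$ | AM | $\mathrm{AM}[\log\log n]$ | $\mathrm{AM}[\log n]$ |

*Table 1: Complexity by accuracy and error spreading.*

For $\theta=0.6$, the horizon reported in [4] falls from 75 to 50 as $\nu$ rises from 3 to 100. The classes in Table 1 move in the opposite direction. With few possible errors, a short contingent plan covers them all. With many, each error can act as a new challenge from Arthur.

## 7. DISCUSSION

The analysis in [4] associates a constant number of alternations with each reading. Theorem 6 confirms this count, up to a constant factor, when the errors are widely spread. The alternation is between choice and chance, however, and a constant number of such rounds collapses to one.

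Our results have four limitations. First, they concern compact single-agent models. They give no new running-time bound for tabular models and do not address the decentralized claim of [4].

Second, completeness is unconditional, but the separations in Corollary 7 use oracles. Removing the oracle from its second part would separate the polynomial hierarchy from PSPACE.

Third, the saving for small $\nu$ uses locality in both directions. This holds for additive noise with $\nu$ nonzero values. We do not claim the saving when only the number of wrong readings per state is bounded.

Last, the constants are not optimized, and they deteriorate as $\theta_0$ approaches $1/2$.

## 8. CONCLUSION AND FUTURE WORK

For compact QDET-POMDPs with accurate sensors, and within the parameter range of Theorem 6, we have matched approximate planning to Arthur–Merlin games. The number of rounds is determined by the identification horizon and the spread of the sensor error. Translations observed through uniform noise already attain the worst case.

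Two extensions remain to be studied. One lets $\theta$ tend to $1/2$ with the model size. The other is the factored sensor of [4], which reveals one variable at a time.

## 10. APPENDIX A

PROOF OF LEMMA 5. In the new game, Arthur's first coin contains $\alpha_1$ and, for each $j\ge2$, a list of $2^h$ independent uniform $\ell$-bit strings. In round $j\ge2$, he announces a uniform $h$-bit index. The indexed entry of list $j$ serves as $\alpha_j$.

Let $\omega(\tau)$ be the value of the original game after a partial play $\tau$. Fix $j\ge2$ and a play $\tau$ of $j-1$ complete rounds. By Hoeffding's inequality, the average of $\omega(\tau,\alpha)$ over list $j$ differs from $\omega(\tau)$ by more than $1/(24r)$ with probability at most

$$2\exp\big(-2^{h+1}/(24r)^2\big).$$

There are at most $r2^{2r\ell}$ such plays. For a suitable $2^h=O(r^3\ell)$, all these averages are therefore accurate with probability at least $23/24$.

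When they are accurate, backward induction shows that the value given the lists is within $(r-1)/(24r)<1/24$ of $\omega$. Indeed, maximizing over a reply does not increase the error, and each average adds at most $1/(24r)$. The remaining lists change the value by at most $1/24$, so the total change is at most $1/12$. □
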